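# A structure theorem for shape derivatives of order zero at rough cracks and domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two shape functions in $\mathbf R^d$, $d\ge2$: the Dirichlet energy of a harmonic function vanishing on a compact set $K$, and a simple Dirichlet eigenvalue of a bounded open set $\mathbf R^d\setminus K$. The only geometric assumption on $K$ is the capacity density condition. We prove that if the shape derivative has order zero, then it has the same form as for a smooth crack. It is the sum of a normal term on a rectifiable set of codimension one and a conormal term on a rectifiable set of codimension two. Both densities are given by the local asymptotics of the solution, and there is no Cantor part. For domains with an exterior volume density condition, order zero is therefore equivalent to Hadamard's formula.

## 1 Introduction

By the structure theorem of Hadamard and Zolésio [8], the derivative of a shape function $J$ at a smooth domain $\Omega$ depends only on the normal velocity of the boundary:
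$$dJ(\Omega)(X)=g(X_{|\partial\Omega}\cdot n).\tag{1.1}$$

A crack produces a second term. It was found by Frémiot and Sokołowski [9] in the plane and by Laurain [14] in higher dimensions. Sturm [17] proved for every compact smooth submanifold $M$ with boundary that
$$dJ(M)(X)=h(X^\perp)+g(X_{|\partial M}\cdot\nu),\tag{1.2}$$
where $X^\perp$ is the normal part of $X$ and $\nu$ is the conormal. For a crack, $h$ is the force on the faces and $g$ is the force driving the front.

For sets of finite perimeter, Lamboley and Pierre [13] obtained a version of (1.1) on the reduced boundary, with an abstract linear form $g$. All these theorems take the geometry as given. A rough crack, however, need not have faces, a front or a normal.

In this paper we recover the geometry from the derivative. Let $J$ be the Dirichlet energy or a simple Dirichlet eigenvalue, and let $v$ be the corresponding solution, which vanishes on $K$. Assume that $K$ satisfies the capacity density condition and that $|dJ(X)|\le C\sup|X|$. We show (Theorem 6.1) that
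$$dJ(X)=\int_\Sigma(a_+^2-a_-^2)\,X\cdot n\,d\mathcal H^{d-1}+\frac\pi2\int_\Gamma\kappa^2\,X\cdot\nu\,d\mathcal H^{d-2}.\tag{1.3}$$
Here $\Sigma$ and $\Gamma$ are countably rectifiable, of dimensions $d-1$ and $d-2$. At the points of $\Sigma$, the function $|v|$ has one-sided slopes $a_\pm$. At the points of $\Gamma$, it has the square root singularity of a crack front, with intensity factor $\kappa$. Thus (1.2) holds with explicit integrable densities. The bound on $dJ$ is clearly necessary for (1.3). For the volume functional, the analogous statement is De Giorgi's theorem on sets of finite perimeter.

The closest earlier work known to us concerns prescribed forces. Caffarelli and Lin [4] and Tavares and Terracini [18] studied force-free configurations. Kriventsov and Weiss [12] proved rectifiability of the free boundary for Lipschitz critical points of the Bernoulli problem. There the force is the gradient of an indicator function, and the Lipschitz bound excludes fronts. Single tips of nonsmooth planar cracks were analysed in [3, 5]. In our setting the force is an arbitrary vector measure, the solution need not be Lipschitz, and the structure of the force is the unknown.

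The monotonicity formulas of Almgren [1] and Weiss [20] fail here by a singular integral of the force. The main idea is to average them over their centres with respect to the total variation of the force. The kernel is odd, so the error cancels where the force has nearly constant direction. This use of antisymmetry is familiar for singular integrals; cf. [15]. We combine it with the stopping time construction of David and Semmes [7] and with an $L^2$ splitting estimate in the style of Naber and Valtorta [16].

Section 2 introduces states, their forces and the model cones.

Section 3 treats forces of constant direction.

Section 4 shows that closeness to a cone persists down to scale zero at most points.

Section 5 proves the structure theorem for states.

Section 6 applies it to shape functions.

## 2 Preliminaries

We write $B(x,r)$ for an open ball and $B_r=B(0,r)$. The mean of $f$ over $\partial B(x,r)$ is $\langle f\rangle_{x,r}$. A dot denotes $r\,\partial/\partial r$. Measures converge weakly, against continuous functions of compact support.

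### 2.1 Shape derivatives and the capacity density condition

Let $D$ be open and let $\phi_t$ be the flow of $X\in C_c^\infty(D,\mathbf R^d)$. The shape derivative of $J$ at $K$ is $dJ(X)=\frac{d}{dt}J(\phi_t(K))|_{t=0}$. It has **order zero** if it is represented by a vector Radon measure.

**Definition 2.1.** A closed set $K$ satisfies the **capacity density condition** if there are $c,r_0>0$ such that
$$\operatorname{cap}\big(K\cap\overline B(x,r),B(x,2r)\big)\ge c\,r^{d-2}\qquad\text{for }x\in K,\ 0<r\le r_0 .$$

This holds, for example, if the Hausdorff content satisfies $\mathcal H^s_\infty(K\cap B(x,r))\ge cr^s$ for some $s>d-2$. It implies neither rectifiability nor finite area.

### 2.2 States and forces

Until the end of Section 5 we assume $d\ge3$ and fix $\alpha\in(0,1)$ and $L_0\ge1$. Implicit constants may depend on $d,\alpha,L_0$.

Let $u\ge0$ be continuous in an open set $U$ and harmonic in $\{u>0\}$. Then $u$ is subharmonic and belongs to $H^1_{\rm loc}$. Testing the equation with $(u-t)_+\varphi$ and letting $t\searrow0$ gives
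$$\Delta(u^2)=2|\nabla u|^2.\tag{2.1}$$
We put
$$\omega=\Delta u,\qquad T=2\nabla u\otimes\nabla u-|\nabla u|^2\,\mathrm{Id},\qquad \mu=\operatorname{div}T,\qquad H(x,r)=\langle u^2\rangle_{x,r}.$$
Both $\omega$ and $\mu$ are supported in $\{u=0\}$.

**Definition 2.2.** Such a function $u$ is a **state** if $\mu$ is a vector Radon measure and, whenever $\overline B(x,2r)\subset U$,
$$|u(y)-u(z)|\le L_0\,(|y-z|/r)^\alpha\sup_{B(x,2r)}u\qquad\text{for }y,z\in B(x,r).$$
We call $\mu$ the **force** and write $\sigma=|\mu|$.

A **rescaling** $c\,u(x+r\,\cdot)$ of a state is a state. Its force is $c^2r^{3-d}\mu(x+r\,\cdot)$.

**Lemma 2.3.** If $\overline B(x,4r)\subset U$ and $|e|=1$, then
$$\sup_{B(x,r)}u^2+r^{2-d}\int_{B(x,r)}|\nabla u|^2\lesssim H(x,2r),\tag{2.2}$$
$$\sup_{B(x,r)}u\lesssim r^{2-d}\,\omega(B(x,2r))\quad\text{if }u(x)=0,\tag{2.3}$$
$$\sigma(B(x,r))\lesssim r^{d-3}H(x,4r)+|\mu-e\sigma|(B(x,2r)).\tag{2.4}$$

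*Proof.* Estimate (2.2) is standard for nonnegative subharmonic functions. For (2.3), Green's formula gives
$$\sup_{B(x,r)}u\lesssim\langle u\rangle_{x,2r}\le\langle u\rangle_{x,\varepsilon r}+C_\varepsilon r^{2-d}\omega(B(x,2r)).$$
The first term on the right is $\lesssim\varepsilon^\alpha\sup_{B(x,r)}u$ and can be absorbed. For (2.4), test $\operatorname{div}T=\mu$ with $\chi e$, where $\chi$ is a cutoff between $B(x,r)$ and $B(x,2r)$. ∎

**Lemma 2.4.** Let $u_k$ be states such that $u_k$ and $\sigma_k$ are locally bounded. Then a subsequence converges locally uniformly and in $H^1_{\rm loc}$ to a state $u$, and $\mu_k\to\mu$, $\omega_k\to\omega$. If $|\mu_k-e\sigma_k|\to0$ locally for a unit vector $e$, then the bound on $\sigma_k$ is automatic, $\sigma_k\to\sigma$, and $\mu=e\sigma$.

*Proof.* The Arzelà–Ascoli theorem gives uniform convergence. By (2.1), the integrals $\int\varphi|\nabla u_k|^2=\frac12\int u_k^2\Delta\varphi$ converge to $\int\varphi|\nabla u|^2$. Hence $\nabla u_k\to\nabla u$ in $L^2_{\rm loc}$ and $T_k\to T$ in $L^1_{\rm loc}$. The last assertion follows from (2.4). ∎

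### 2.3 Monotonicity formulas

Let $c_d=1/\mathcal H^{d-1}(\partial B_1)$ and put
$$I(x,r)=c_dr^{2-d}\int_{B(x,r)}|\nabla u|^2,\qquad E(x,r)=c_dr^{2-d}\int_{B(x,r)}(y-x)\cdot d\mu(y).$$
Test (2.1) with radial functions and $\operatorname{div}T=\mu$ with radial vector fields. The functions $H$ and $I$ are locally absolutely continuous in $r$, and for almost every $r$ we obtain
$$\dot H=2I=2\langle u\,r\partial_ru\rangle_{x,r},\qquad \dot I=2\langle(r\partial_ru)^2\rangle_{x,r}-E.\tag{2.5}$$
Given $N>0$, put
$$Q_x(z)=(z-x)\cdot\nabla u(z)-Nu(z),\qquad Y=r^{-2N}H,\qquad W=r^{-2N}(I-NH).$$
Then (2.5) yields
$$\dot Y=2W,\qquad \dot W=2r^{-2N}\langle Q_x^2\rangle_{x,r}-r^{-2N}E.\tag{2.6}$$
The function $Q_x$ vanishes exactly when $u$ is homogeneous of degree $N$ about $x$. Moreover,
$$Q_x-Q_y=(y-x)\cdot\nabla u.\tag{2.7}$$

### 2.4 Cones

A **cone** is a nonzero state on $\mathbf R^d$ that is homogeneous of degree $N$ and invariant along an $m$-dimensional subspace $V$, its **spine**. We require $(m,N)=(d-1,1)$ or $(d-2,\frac12)$. In both cases $m=2N+d-3$.

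Solving the equation in $V^\perp$ identifies all cones. For $m=d-1$ they are the **wedges**
$$w(z)=a_+(z\cdot n)_++a_-(z\cdot n)_-,\qquad \mu_w=(a_+^2-a_-^2)\,n\,\mathcal H^{d-1}\llcorner V.\tag{2.8}$$
A wedge is **balanced** if $a_+=a_-$. For $m=d-2$ they are the **front cones**
$$w=\kappa\,\varrho^{1/2}\cos(\vartheta/2),\qquad \mu_w=\tfrac\pi2\kappa^2\,\nu\,\mathcal H^{d-2}\llcorner V.\tag{2.9}$$
Here $(\varrho,\vartheta)$ are polar coordinates in $V^\perp$, and $\vartheta\in[-\pi,\pi]$ is measured from the unit vector $\nu$. The force in (2.9) follows from $Te_\varrho=\kappa^2\nu/(4\varrho)$ and the absence of a jump of $T$ across $\vartheta=\pm\pi$.

For these pairs $(m,N)$ we write $u_{x,r}=r^{-N}u(x+r\,\cdot)$. Its force is $r^{-m}\mu(x+r\,\cdot)$.

**Definition 2.5.** The Borel set $\mathcal R_m(u)$ consists of the points $x$ with the following property. As $r\to0$, the functions $u_{x,r}$ converge locally uniformly to a cone $w$ with $m$-dimensional spine and $\mu_w\neq0$, and $r^{-m}\sigma(x+r\,\cdot)\to|\mu_w|$.

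The next lemma is known for Lipschitz functions [4, 18]. We include the short proof.

**Lemma 2.6.** Let $u$ be a state with $\mu=0$ and $u(x)=0$.

(a) The function $r^{-2}H(x,r)$ is nondecreasing.

(b) If $U=\mathbf R^d$, $x=0$, $u\ne0$ and $H(0,r)=O(r^2)$ as $r\to\infty$, then $u$ is a balanced wedge.

*Proof.* By (2.5) and the Cauchy–Schwarz inequality, the frequency $I/H$ is nondecreasing, and it is constant only for homogeneous functions. In particular, $H(x,\cdot)$ is either positive or identically zero. In the first case, normalised blow-ups at $x$ are nonzero, force-free and homogeneous of degree $\lim_{r\to0}I/H$. They vanish at the origin, so this degree is positive. For (a) it suffices to exclude degrees in $(0,1)$.

Suppose such degrees occur. Among the corresponding homogeneous states choose one, $w$, whose space $V$ of invariant directions has maximal dimension. A blow-up at a zero $y\notin V$ would have no larger degree and would be invariant along $V+\mathbf Ry$. Hence $\{w=0\}=V$. If $\dim V\le d-2$, then $V$ is removable, which contradicts the minimum principle. If $\dim V=d-1$, then $w$ has degree one, again a contradiction.

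In (b), the frequency at every zero is at least one at $r=0$ and at most one at infinity. So $u$ is homogeneous of degree one about every zero. By (2.7), its zero set is a subspace along which it is invariant. As above, this subspace is a hyperplane, and (2.8) completes the proof. ∎

## 3 Forces of constant direction

We shall use the following inequality, valid for positive measures $\sigma,\tau$ and Borel sets $S$:
$$\int_S\frac{\tau(B(x,2r))}{\sigma(B(x,r/4))}\,d\sigma(x)\lesssim\tau(S+B_{2r}).\tag{3.1}$$
It follows from Fubini's theorem, by covering each ball of radius $2r$ with boundedly many balls of radius $r/8$.

**Proposition 3.1.** Let $u$ be a bounded state in $B_5$ with $\mu=e\sigma$ for a constant unit vector $e$, and $0<\sigma(B_5)<\infty$. Then there is $N\in\{\frac12,1\}$ with the following properties.

(a) For $0<r\le1$,
$$\int_{B_2}H(x,r)\,d\sigma(x)\lesssim r^{2N}\sigma(B_5)\sup_{B_5}u^2 .$$

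(b) Some sequence of rescalings of $u$ converges locally uniformly in $\mathbf R^d$ to a cone of degree $N$ with nonzero force.

*Proof.* Let $a_*$ be the supremum of all $a\ge0$ such that $\int_{B_t}H(x,r)\,d\sigma=O(r^a)$ for every $t<5$. For a Lipschitz cutoff $0\le\chi\le1$ with compact support in $B_5$, a bar denotes integration in $x$ against $\chi\sigma$.

*Step 1: a lower bound.* Suppose $\int\chi\,d\sigma>0$. By (3.1) there are $C_1,c_1>0$ such that, for small $r$, the set
$$S_r=\{x\in\operatorname{supp}\sigma\cap\operatorname{supp}\chi:\ \omega(B(x,2r))\le C_1\sigma(B(x,r/4))\}$$
has $\chi\sigma$-measure at least $c_1$. On $S_r$, estimates (2.3) and (2.4) give
$$0<r^{d-2}H(x,r)^{1/2}\lesssim C_1\sigma(B(x,r/4))\lesssim C_1r^{d-3}H(x,r).\tag{3.2}$$
Thus $H(x,r)\ge cr^2$ on $S_r$. In particular $a_*\le2$.

*Step 2: the averaged frequency.* Suppose that $\int_{B_t}H\,d\sigma\le Ar^a$ for small $r$, and let $\chi$ have compact support in $B_t$. Interchanging $x$ and $y$ gives
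$$\overline E(r)=\frac{c_d}2r^{2-d}\iint_{|x-y|<r}(\chi(x)-\chi(y))\,(y-x)\cdot e\,d\sigma(x)\,d\sigma(y).$$
By (2.4), $|\overline E|\le CAr^{a+1}$. Put
$$b=a+\tfrac12,\qquad \widetilde H=\overline H+Ar^b,\qquad \mathcal N=\dot{\widetilde H}/(2\widetilde H)\ge0.$$
From (2.5) we obtain
$$\dot{\mathcal N}=\frac2{\widetilde H}\Big(\overline{\langle(r\partial_ru-\mathcal Nu)^2\rangle}+Ar^b\big(\tfrac b2-\mathcal N\big)^2\Big)-\frac{\overline E}{\widetilde H},\qquad \frac{|\overline E|}{\widetilde H}\le Cr^{1/2}.\tag{3.3}$$
Therefore $\mathcal N$ has a limit $N_0$ at zero, $\mathcal N\ge N_0-Cr^{1/2}$, and the first term of (3.3) is integrable against $dr/r$.

Since $\widetilde H=r^{2N_0+o(1)}$, we have $2N_0\ge\min(a_*,b)$. Integrating the lower bound for $\mathcal N$ gives
$$\overline H\le CAr^{\min(a_*,b)} .$$
The constants and the range of $r$ depend only on the balls and cutoffs used. We start with $a=0$ and $A=\sigma(B_5)\sup u^2$. Four iterations on shrinking balls give the estimate with exponent $a_*$ on any $B_t$, $t<5$. This proves (a) with $2N=a_*$.

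*Step 3: blow-up.* Apply Step 2 once more, with $a=a_*$.

- If $a_*<2$, choose $\chi$ with $2N_0<\min(2,b)$. By the definition of $a_*$, we can make $2N_0$ arbitrarily close to $a_*$.
- If $a_*=2$, choose $\chi$ as in Step 1. Then $\overline H$ is comparable to $r^2$ and $N_0=1$.

In both cases $\overline H/\widetilde H\to1$. Define $Q_x$ with exponent $N_0$, and set
$$G(x,r)=r^{-d}\int_{B(x,r)}Q_x^2,\qquad G^*(x,r)=G(x,r)+\frac1{\sigma(B(x,r/4))}\int_{B(x,r/4)}G(y,r)\,d\sigma(y).$$
The integrability in (3.3) and the monotonicity of $\widetilde H$ imply $\overline G=o(\overline H)$. We have $\chi(x)\le\chi(y)+Cr$ for $|x-y|<r$, and $G(y,r)\lesssim H(y,2r)$. Hence (3.1) gives
$$\overline{G^*}\le C\overline G+Cr^{1+a_*}=o(\overline H).$$
So there are $r_j\to0$ and $x_j\in\operatorname{supp}\sigma\cap\operatorname{supp}\chi$ with $G^*(x_j,r_j)=o(H(x_j,r_j))$. If $a_*=2$, Chebyshev's inequality lets us also require $x_j\in S_{r_j}$ and $H(x_j,r_j)\le Cr_j^2$.

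A subsequence of $u(x_j+r_j\,\cdot)/H(x_j,r_j)^{1/2}$ converges in $B_1$ to a state $w$. This state is homogeneous of degree $N_0$, and $w(0)=0$. It is nonzero, because
$$\Big|s\frac d{ds}\big(s^{-N_0}H(x,s)^{1/2}\big)\Big|\le s^{-N_0}\langle Q_x^2\rangle_{x,s}^{1/2}$$
carries the normalisation from radius $1$ to radius $\frac12$. In particular $N_0>0$. We extend $w$ to $\mathbf R^d$ by homogeneity.

The force of $w$ is nonzero. For $N_0<1$ this follows from Lemma 2.6. For $a_*=2$ it follows from (3.2) and $H(x_j,r_j)\le Cr_j^2$.

The second term of $G^*$ shows that $Q_y=0$ in $B_{1/2}$ for every $y\in B_{1/4}\cap\operatorname{supp}\sigma_w$. By (2.7), $w$ is invariant along the span $V$ of $\operatorname{supp}\sigma_w$. Thus $\sigma_w$ is a positive multiple of $\mathcal H^m\llcorner V$, where $m=\dim V\le d-1$. Comparing homogeneities gives $m=2N_0+d-3$. Hence $N_0\in\{\frac12,1\}$ and $w$ is a cone. If $a_*<2$, it follows that $a_*=1$. In either case $2N_0=a_*$.

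Finally, rescale the sequence further by factors tending to zero sufficiently slowly. This gives convergence on all of $\mathbf R^d$. ∎

## 4 Stability of cones

**Proposition 4.1.** Let $u_k$ be states on balls exhausting $\mathbf R^d$ that converge locally uniformly to a cone $w$ with $m$-dimensional spine. Consider the following three cases, in the first two of which $e$ is a unit vector.

- **(F)** $w$ is a front cone and $\beta_k=|\mu_k-e\sigma_k|$.
- **(W)** $w$ is an unbalanced wedge and $\beta_k=|\mu_k-e\sigma_k|+\sigma_k\llcorner\mathcal R_{d-2}(u_k)$.
- **(B)** $w$ is a balanced wedge and $\beta_k=\sigma_k$.

Assume that $\beta_k\to0$ on bounded sets. Then, in cases (F) and (W),
$$\sigma_k\big(B_{1/8}\setminus\mathcal R_m(u_k)\big)\to0 .$$
In case (B),
$$\omega_k\Big(\Big\{x\in B_{1/8}:\ \sup_{r\le1}r^{-2}H_k(x,r)>4\sup_{B_1}w^2\Big\}\Big)\to0 .$$

The proof fills this section. We treat the three cases together. Case (F) is to be read first, since it is used once in the proof of case (W).

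We drop the index $k$, and $o(1)$ refers to $k\to\infty$. Constants may now depend on $w$. Put $\lambda=\sigma$ in cases (F) and (W). Put $\lambda=\omega$ and $e=0$ in case (B). In all cases
$$|\mu-e\lambda|\le\beta,\qquad \lambda\to\lambda_w=\theta\,\mathcal H^m\llcorner V,\qquad \theta>0,\qquad e\perp V,$$
where $V$ is the spine of $w$. Let $N$ be the degree of $w$, and let $\Pi$ be the orthogonal projection onto $V$.

### 4.1 The stopping region

Fix $R'=10^4$, $R=10^5$ and $r_1=10^{-10}$. We choose a large number $M$, and then a small $\eta>0$ depending on $M$. Constants depending on $M$ are written $C_M$. Put $\varepsilon_k=\beta(B_{2R})^{1/2}+1/k$.

Consider cones $w'$ of degree $N$ with $\mu_{w'}=e\lambda_{w'}$. Writing $\lambda_{w'}=\theta'\mathcal H^m\llcorner V'$, set
$$\mathfrak d(w')=|\theta'/\theta-1|+\|\Pi_{V'}-\Pi\| .$$
Let $\mathcal C$ be the compact family of such cones with $\mathfrak d(w')\le1/100$ and $\sup_{B_1}w'\le M$. Define the odd kernels
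$$k_r(z)=c_dr^{-m-1}z\,\mathbf 1_{|z|<r},\qquad \mathcal K_s(z)=\int_s^1k_r(z)\frac{dr}r=\frac{c_d\,z}{m+1}\big(\max(|z|,s)^{-m-1}-1\big)_+ .$$

Let $\mathcal T$ be the set of pairs $(x,s)$, with $x\in B_{1/8}\cap\operatorname{supp}\lambda$ and $0<s\le1$, such that for all $r\in[s,1]$:

1. $\operatorname{dist}_{C(\overline B_R)}(u_{x,r},\mathcal C)\le\eta$;
2. $\beta(B(x,Rr))\le\varepsilon_kr^m$;
3. $\big|\int\mathcal K_r(y-x)\,d\lambda(y)\big|\le M$.

Let $\rho(x)=\inf\{s:(x,s)\in\mathcal T\}$, with $\rho(x)=1$ if there is no such $s$. We also define the $1$-Lipschitz function
$$\Phi(z)=\inf\{s+|z-x|:(x,s)\in\mathcal T\}.$$
If $x_k\in B_{1/8}\cap\operatorname{supp}\lambda$ and $\operatorname{dist}(x_k,V)\to0$, then $\rho(x_k)\to0$. Hence
$$\Phi(0)=o(1),\qquad \lambda(\{\rho\ge r_1\})=o(1).\tag{4.1}$$

Let $(x,r)\in\mathcal T$, and let $w'\in\mathcal C$ be the cone given by condition 1. By Lemma 2.4, on $B_{R-1}$ the gradient of $u_{x,r}$ is $L^2$-close to $\nabla w'$, and $r^{-m}\lambda(x+r\,\cdot)$ is weakly close to $\lambda_{w'}$. Both errors are as small as we wish if $\eta$ is small and $k$ is large. In particular $\lambda(B(x,r))\gtrsim r^m$. Also, whenever $r>0$ and $\Phi(z)\le r\le2$,
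$$\lambda(B(z,4r))\le Cr^m,\qquad \beta(B(z,4r))\le C\varepsilon_kr^m,\qquad \sup_{B(z,4r)}u\le C_Mr^N.\tag{4.2}$$

**Lemma 4.2.** If $\Pi':\mathbf R^d\to V$ is linear and $\|\Pi'-\Pi\|\le1/10$, then
$$|z-z'|\le3|\Pi'(z-z')|+125(\Phi(z)+\Phi(z')).\tag{4.3}$$
There is a graph $\mathcal G$ over $V$, with Lipschitz constant depending only on $d$, such that $\operatorname{dist}(z,\mathcal G)\lesssim\Phi(z)$ for all $z$.

*Proof.* Let $(x,s),(x',s')\in\mathcal T$, and suppose that $t=|x-x'|\ge100\max(s,s')$. The ball $B(x',t/100)$ has $\lambda$-measure $\gtrsim t^m$. So $x'-x$ lies within $t/50$ of the spine of the cone approximating $u_{x,t}$, and $t\le2|\Pi(x-x')|$. By the definition of $\Phi$, it follows that for all $z,z'$,
$$|z-z'|\le2|\Pi(z-z')|+100(\Phi(z)+\Phi(z')).$$
This implies (4.3). For each coordinate $z_i$ of $V^\perp$, put
$$A_i(y)=\inf_z\big(z_i+2|y-\Pi z|+100\Phi(z)\big).$$
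Then $A_i$ is $2$-Lipschitz and $|A_i(\Pi z)-z_i|\le100\Phi(z)$. Take $\mathcal G$ to be the graph of $(A_i)$. ∎

### 4.2 The total defect of homogeneity

Define
$$p(x,r)=r^{-2N-d}\int_{B(x,Rr)}Q_x^2,\qquad P(x)=\int_{\Phi(x)<r<1/R}p(x,r)\frac{dr}r .$$
Note that $p(x,r)\le t^{2N+d}p(x,tr)$ for $t\ge1$.

**Lemma 4.3.** For fixed $M$ and $\eta$, we have $\int_{B_{1/4}}P\,d\lambda=o(1)$.

*Proof.* Fix $L\ge1$ and a smooth cutoff $\chi$ between $B_{1/4}$ and $B_{1/3}$. Put $\Psi=\Phi+\delta$ with $0<\delta\le1/10$. For large $k$ we have $\Psi\le1/2$ on $B_{1/3}$. All estimates below are uniform in $\delta$.

*Step 1: below the stopping scale.* We claim that for $k$ large, depending on $L$,
$$\int\chi(x)\,Y(x,t\Psi(x))\,d\lambda(x)\le C_M\qquad\text{for }e^{-L}/2\le t\le4,\tag{4.4}$$
with $C_M$ independent of $L$. For $t\ge1/11$ this follows from (4.2).

For smaller $t$, cover $B_{1/3}$ by balls $B(z,s)$ with $s=\Psi(z)/10$. Since $\Psi$ is $1$-Lipschitz, we can arrange that the balls $B(z,5s)$ have bounded overlap. It suffices to prove
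$$\int_{B(z,s)}H(x,11ts)\,d\lambda(x)\le C_M(ts)^{2N}\lambda(B(z,5s)).\tag{4.5}$$
Suppose that (4.5) fails along a sequence $k\to\infty$. After passing to a subsequence, $t$ has a positive limit. By (4.2), the functions $u_{z,s}$ converge in $B_5$ to a state $u_\infty\le C_M$ with $\mu_\infty=e\lambda_\infty$.

If $\mu_\infty=0$, Lemma 2.6(a) bounds the integrand at all zeros of $u_\infty$ in $\overline B_1$. Since $\lambda$ is supported in $\{u=0\}$, this gives (4.5) for large $k$.

If $\mu_\infty\ne0$, then $\lambda=\sigma$. Proposition 3.1(a) gives (4.5) for large $k$, provided that the degree it supplies is at least $N$. In case (F) this is automatic. In case (W), suppose that the degree were $\frac12$. By Proposition 3.1(b) and a diagonal argument, rescalings of the $u_k$ would converge to a front cone, with the rescaled measures $\beta_k$ tending to zero. Case (F) would then put almost all their force in $B_{1/8}$ on $\mathcal R_{d-2}$. This contradicts the definition of $\beta_k$ in case (W), and (4.4) is proved.

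*Step 2: a logarithmic cutoff.* Put
$$\psi(x,r)=\min\Big\{1,\Big(1+\frac1L\log\frac{2r}{\Psi(x)}\Big)_+\Big\}.$$
Since $r^{-2N}E(x,r)=\int k_r(y-x)\cdot d\mu(y)$, we may multiply (2.6) by $\psi$ and integrate by parts. Using $\dot Y=2W$ and $Y\ge0$, we get
$$2\int_0^1\psi\,r^{-2N}\langle Q_x^2\rangle_{x,r}\frac{dr}r\le W(x,1)+\frac{Y(x,e^{-L}\Psi(x)/2)}{2L}+\int_0^1\psi(x,r)\int k_r(y-x)\cdot d\mu(y)\frac{dr}r.\tag{4.6}$$
Now integrate against $\chi\lambda$. The first term contributes $o(1)$, because $w$ is homogeneous about every point of $V$. The second contributes at most $C_M/L$, by (4.4). The third contributes
$$\int b\cdot d(\mu-e\lambda)+\int b\cdot e\,d\lambda,\qquad b(y)=\int_0^1\!\!\int\chi(x)\psi(x,r)k_r(y-x)\,d\lambda(x)\frac{dr}r .\tag{4.7}$$

*Step 3: the two terms of (4.7).* Let $|x-y|<r$. Then $\psi(x,r)$ and $\psi(y,r)$ both equal one if $r\ge\Psi(x)$, and both vanish if $r\le e^{-L}\Psi(x)/4$. In between,
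$$|\psi(x,r)-\psi(y,r)|\lesssim\frac r{L\Psi(x)} .\tag{4.8}$$
The same statements hold with $x$ and $y$ interchanged.

By (4.2), the radii $r<\Psi(y)$ contribute at most $C(L)$ to $|b(y)|$. If $s=\Psi(y)<1$, the remaining radii contribute $\int\chi(x)\mathcal K_s(y-x)\,d\lambda(x)$. Choose $(x_1,s)\in\mathcal T$ with $|x_1-y|\le s$. Replace $\chi(x)$ by $\chi(y)$, and then replace $y$ by $x_1$ in the kernel. By (4.2) and $|\nabla\mathcal K_s(z)|\lesssim\max(|z|,s)^{-m-1}$, the total error is bounded. Condition 3 now gives $|b|\le M+C(L)$. Since $b$ is supported in $B_2$, the first term of (4.7) is $o(1)$.

The second term is absent in case (B). In the other cases, antisymmetry shows that it equals
$$\frac12\int_0^1\!\!\iint\Big[(\chi(x)-\chi(y))\psi(y,r)+\chi(x)(\psi(x,r)-\psi(y,r))\Big]k_r(y-x)\cdot e\,d\sigma(x)\,d\sigma(y)\frac{dr}r .$$

Consider the first summand. By (4.2), the radii $r\le r_2$ contribute at most $C(L)r_2$. For fixed $r_2$, the other radii contribute $o(1)$, because the limit of $\sigma$ is carried by $V\perp e$. Hence this summand contributes $o(1)$.

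For the second summand, only radii $e^{-L}\Psi(x)/4\le r\le\Psi(x)$ occur. For these, (2.4) and (4.2) give
$$r^{-m}\sigma(B(x,r))\le CY(x,4r)+C(L)\varepsilon_k .$$
By (4.8) and (4.4), its contribution is at most $C_M/L+o(1)$.

We have shown that the left side of (4.6) has $\chi\lambda$-integral at most $C_M/L+o(1)$.

*Step 4: conclusion.* Put $s_0=e^{-L/2}\Psi(x)/2$. Then $\psi(x,r)\ge\frac12$ for $r\ge s_0$. By (2.2) and (4.2),
$$\int_{B(x,s_0)}Q_x^2\le C_Me^{-L}\Psi(x)^{2N+d}.$$
Polar coordinates and Fubini's theorem therefore give
$$\int_{\Psi(x)<r<1/R}p(x,r)\frac{dr}r\le C\int_0^1\psi\,r^{-2N}\langle Q_x^2\rangle_{x,r}\frac{dr}r+C_Me^{-L}.$$
Integrate in $x$. Then let $\delta\to0$, $k\to\infty$ and $L\to\infty$, in this order. ∎

### 4.3 Splitting and conservation of density

For $(x,r)\in\mathcal T$ put
$$q(x,r)=r^{-m}\int_{B(x,R'r)}p(y,r)\,d\lambda(y).$$
Let $\hat\lambda=e\cdot\mu$ in cases (F) and (W), and $\hat\lambda=\omega$ in case (B). Thus $|\hat\lambda|\le\lambda$ and $|\hat\lambda-\lambda|\le\beta$.

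**Lemma 4.4.** Let $(x,r)\in\mathcal T$ with $r\le r_1$, and rescale so that $x=0$ and $r=1$. There is an affine $m$-plane $x_0+V'$, close to the spine of the approximating cone, with the following properties. In the coordinates $z-x_0=(z',z'')\in V'\times V'^\perp$,
$$\int_{B_{R'}}\big(|\nabla_{z'}u|^2+|z''\cdot\nabla u-Nu|^2\big)\,dz+\int_{B_{R'}}|z''|^2\,d\lambda\le C_M\,q .\tag{4.9}$$
Moreover, let $\xi=\xi_1(z')\xi_2(|z''|)$ be smooth and compactly supported in $B_{R'}$, with $\xi_2=1$ on $[0,\frac12]$. Then for every unit vector $\tau\in V'$,
$$\Big|\int\partial_\tau\xi\,d\hat\lambda\Big|\le C_M\|\xi\|_{C^3}\,q^{1/2}.\tag{4.10}$$

*Proof.* Let $x_0$ be the barycentre of $\lambda\llcorner B_{R'}$. Then $Q_{x_0}$ is the mean of the functions $Q_y$. By (2.7),
$$\int_{B_{R'}}Q_{x_0}^2+\int_{B_{R'}}\int_{B_{R'}}|(y-x_0)\cdot\nabla u(z)|^2\,dz\,d\lambda(y)\lesssim q .$$
Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\int_{B_{R'}}(y-x_0)\otimes(y-x_0)\,d\lambda$, with orthonormal eigenvectors $\tau_j$. The double integral equals $\sum_j\gamma_j\int_{B_{R'}}|\partial_{\tau_j}u|^2$.

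Closeness to a cone gives $\gamma_m\gtrsim1$, and shows that $V'=\operatorname{span}(\tau_1,\dots,\tau_m)$ is close to its spine. Hence $\int_{B_{R'}}|\partial_{\tau_j}u|^2\gtrsim1$ for $j>m$. This proves (4.9).

In case (B), (4.10) follows from $\int\partial_\tau\xi\,d\omega=-\int\partial_\tau u\,\Delta\xi$.

In the other cases put $f=\partial_\tau\xi$ and $\varrho=|z''|$. Then
$$\int f\,d\hat\lambda=\int\big(|\nabla u|^2\partial_ef-2\,\partial_eu\,\nabla u\cdot\nabla f\big).$$
Since $\partial_\varrho f=0$ for $\varrho\le\frac12$, estimate (4.9) allows us to replace $\nabla u\cdot\nabla f$ by $Nu\varrho^{-1}\partial_\varrho f$. The error is of the size allowed in (4.10). By (2.1), what remains is
$$\int u^2\,\partial_e\big(\tfrac12\Delta f+N\varrho^{-1}\partial_\varrho f\big)=-2\int u\,\partial_\tau u\;\partial_e\big(\tfrac12\Delta\xi+N\varrho^{-1}\partial_\varrho\xi\big).$$
Another application of (4.9) finishes the proof. ∎

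Fix a smooth radial function $\zeta$ on $V$, supported in the unit ball and of integral one. Put $\varphi=\zeta*\zeta$ and $\varphi_r=r^{-m}\varphi(\cdot/r)$; other kernels on $V$ are rescaled in the same way. Let $\chi_1$ be smooth, equal to one on $[0,20]$ and to zero on $[40,\infty)$. For $\Pi'$ as in Lemma 4.2, define the projected density
$$F_r(y)=\int\varphi_r(y-\Pi'z)\,\chi_1(\Phi(z)/r)\,d\hat\lambda(z),\qquad y\in V .$$

**Lemma 4.5.** Fix $t>0$. Consider the set of $y\in V$ for which there is $(x,s)\in\mathcal T$ with
$$s\le r_1,\qquad |y-\Pi'x|\le s,\qquad |F_s(y)-F_{r_1}(y)|>t .$$
Its $\mathcal H^m$-measure is $o(1)$.

*Proof.* Put $\zeta^j(y)=-2y_j\zeta(y)$, which has mean zero. Then $\dot\varphi_r=\sum_j\zeta^j_r*(\partial_j\zeta)_r$, and so
$$\dot F_r=\sum_j\zeta^j_r*g^j_r+h_r,\qquad g^j_r(y)=\int(\partial_j\zeta)_r(y-\Pi'z)\,\chi_1(\Phi(z)/r)\,d\hat\lambda(z).$$
Here $h_r$ is the term in which the derivative falls on $\chi_1$.

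Call $(y,r)$ **covered** if $r\le r_1$ and $|y-\Pi'x|\le3r$ for some $(x,r)\in\mathcal T$. For such a pair, (4.3) shows that all points $z$ contributing to $g^j_r(y)$ or $h_r(y)$ lie in $B(x,R'r)$. Those within distance $r$ of the plane of Lemma 4.4 satisfy $|z-x|\le10r$. Hence $\Phi(z)\le11r$, and the cutoff is locally equal to one there. Now (4.9) gives $|h_r(y)|\le C_Mq(x,r)$.

To estimate $g_r^j(y)$, rescale as in Lemma 4.4. First replace the cutoff by a function $\xi_2(|z''|)$ as in that lemma, supported in $|z''|<1$. This costs at most $C_Mq$. Next replace $\Pi'z$ by $\Pi'(x_0+z')$, which costs at most $C_Mq^{1/2}$. Since $\Pi'$ is invertible on $V'$ with uniformly bounded inverse, the resulting test function has the form in (4.10). As $q\le C_M$, we obtain
$$|g^j_r(y)|^2+|h_r(y)|\le C_M\,q(x,r).$$

Redefine $g^j_r$ and $h_r$ to be zero at pairs that are not covered. The points $z$ occurring in $q(x,r)$ lie in $B_{1/4}$ and satisfy $\Phi(z)\le(R'+1)r$ and $|\Pi'z-y|\lesssim r$. By Fubini's theorem and Lemma 4.3,
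$$\int_0^{r_1}\!\!\int_V\Big(\sum_j|g_r^j|^2+|h_r|\Big)dy\frac{dr}r\le C_M\int_{B_{1/4}}P\,d\lambda=o(1).\tag{4.11}$$
For $y,s$ as in the statement, only covered pairs enter the identity
$$F_{r_1}(y)-F_s(y)=\int_s^{r_1}\Big(\sum_j\zeta^j_r*g^j_r+h_r\Big)(y)\frac{dr}r .$$

It remains to recall the Littlewood–Paley estimate
$$\Big\|\sup_s\Big|\int_s^{r_1}\zeta^j_r*g^j_r\,\frac{dr}r\Big|\Big\|_2^2\lesssim\int_0^{r_1}\|g^j_r\|_2^2\frac{dr}r .$$
For the full integral $f=\int_0^{r_1}\zeta_r^j*g_r^j\,dr/r$, this follows from Plancherel's theorem. The truncated integral differs from $\varphi_s*f$ by at most
$$C\int\min(r/s,s/r)\,\mathcal Mg^j_r\,\frac{dr}r,$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. The Cauchy–Schwarz inequality and the maximal theorem give the estimate. The lemma now follows from (4.11) and Chebyshev's inequality. ∎

### 4.4 End of the proof of Proposition 4.1

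We first show that
$$\lambda(\{\rho>0\})\le C/M+o(1).\tag{4.12}$$
By (4.1), it suffices to consider points with $0<\rho(x)<r_1$. At such a point $(x,\rho(x))\in\mathcal T$, and one of conditions 1–3 holds with equality at $r=\rho(x)$. We repeatedly use the Vitali covering lemma, together with the bound $\lambda(B(x,C\rho(x)))\lesssim\rho(x)^m$.

*Equality in condition 2.* Disjoint balls $B(x_j,R\rho_j)$ of this type satisfy $\sum\rho_j^m\le\beta(B_{2R})/\varepsilon_k$. So these points have measure $o(1)$.

*Equality in condition 3.* We use the weak type estimate for Riesz transforms on Lipschitz graphs. For every finite measure $\tau$ on $\mathbf R^d$,
$$\mathcal H^m\Big(\Big\{y\in\mathcal G:\ \sup_{s>0}\Big|\int_{|z-y|>s}\frac{z-y}{|z-y|^{m+1}}\,d\tau(z)\Big|>t\Big\}\Big)\le\frac{C\|\tau\|}t .$$
See [6] for the $L^2$ bound and [19, Chapter 2] for this consequence.

By Lemma 4.2, the set $\mathcal G\cap B(x,C\rho(x))$ has measure $\gtrsim\rho(x)^m$. By (4.2), the maximal transform of $\lambda\llcorner B_2$ is at least $cM-C$ on this set. Hence these points have measure at most $C/M$.

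*Equality in condition 1.* For a cone $w'$, the measure $\Pi'_\#\lambda_{w'}$ has a constant density $f_{\Pi'}(w')$. If $f_{\Pi'}(w')=f_{\Pi'}(w)$ for all admissible $\Pi'$, then $\lambda_{w'}=\lambda_w$. Indeed, write the spine of $w'$ as the graph of a linear map $A:V\to V^\perp$. Then $\det(\mathrm{Id}+BA)$ is constant for small $B:V^\perp\to V$, which forces $A=0$.

By compactness, there are finitely many maps $\Pi_i$ and a number $t>0$ such that
$$\tfrac1{100}\le\mathfrak d(w')\le\tfrac1{50}\quad\Longrightarrow\quad\max_i|f_{\Pi_i}(w')-f_{\Pi_i}(w)|\ge3t .$$
Let $F^i_r$ be the projected density for $\Pi_i$. We claim that there is $c_2=c_2(M,\eta)>0$ such that, for large $k$, one of the following holds at $\rho=\rho(x)$.

- (i) $p(x,\rho)+q(x,\rho)\ge c_2$.
- (ii) We are in case (W), and $\omega(B(x,\rho))\ge cM\rho^m$.
- (iii) For some $i$, we have $|F^i_\rho(y)-F^i_{r_1}(y)|>t$ whenever $|y-\Pi_ix|\le\rho$.

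To prove the claim, consider a sequence with $k\to\infty$ along which $p+q\to0$. By Lemma 4.4, a subsequence of $u_{x,\rho}$ converges on $\overline B_R$ to a state $w'$ that is homogeneous of degree $N$ and invariant along an $m$-plane. Thus $w'$ is a cone, and $\mu_{w'}=e\lambda_{w'}$. Its distance from $\mathcal C$ is $\eta$. Therefore either $\sup_{B_1}w'>M$ or $\frac1{100}<\mathfrak d(w')\le\frac1{50}$.

For large $M$, the first possibility occurs only in case (W), and it gives (ii). In the second, $F^i_\rho\to f_{\Pi_i}(w')$ and $F^i_{r_1}\to f_{\Pi_i}(w)$ uniformly on $B(\Pi_ix,\rho)$. This is because the cutoff $\chi_1$ equals one near the relevant parts of the spines. We obtain (iii), and the claim follows.

In case (i), either $P(x)\gtrsim c_2$ or $\int_{B(x,R'\rho)}P\,d\lambda\gtrsim c_2\rho^m$. By Lemma 4.3, these points have measure $o(1)$. The points in case (ii) have measure at most $C\omega(B_1)/M$. For case (iii), apply the Vitali lemma in $V$ to the balls $B(\Pi_ix,\rho(x))$. Lemma 4.5 and (4.3) show that these points have measure $o(1)$. This proves (4.12).

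In case (B), every point with $\rho(x)=0$ satisfies $H(x,r)\le4r^2\sup_{B_1}w^2$ for all $r\le1$. Since $M$ is arbitrary, this case is complete.

In cases (F) and (W), fix a large $k$ and put $S=\{\rho=0\}$. It remains to show that $\sigma$-almost every point of $S$ belongs to $\mathcal R_m(u)$. The set $S$ lies on $\mathcal G$, and $\sigma(B(x,r))$ is comparable to $r^m$ at its points. So $\sigma\llcorner S$ has a positive bounded density $\theta_x$ with respect to $\mathcal H^m\llcorner S$. By differentiation of measures, at almost every $x\in S$,
$$r^{-m}\sigma(x+r\,\cdot)\to\theta_x\mathcal H^m\llcorner V_x,\qquad r^{-m}\mu(x+r\,\cdot)\to\frac{d\mu}{d\sigma}(x)\,\theta_x\mathcal H^m\llcorner V_x,$$
where $V_x$ is the tangent plane of $\mathcal G$.

Since $P<\infty$ almost everywhere on $S$, we have $p(y,r)\to0$ there. Apply Egorov's theorem, and take $x$ to be a density point of a set on which this convergence is uniform. The functions $u_{x,r}$ are locally bounded, and each of their limits is homogeneous of degree $N$ about every point of $V_x$. So each limit is a cone with the force just displayed.

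A front cone is determined by its force. An unbalanced wedge is determined by its force together with $a_++a_-$, and here
$$a_++a_-=\theta_x\lim_{r\to0}\frac{\omega(B(x,r))}{\sigma(B(x,r))}.$$
This limit exists $\sigma$-almost everywhere. Hence the limiting cone is unique and $x\in\mathcal R_m(u)$. Letting $M\to\infty$ in (4.12) finishes the proof. ∎

## 5 Structure theorem for states

### 5.1 Degenerate points

Let $u$ be a state, and put
$$s(x,r)=\sup_{B(x,r)}u^2+r^{3-d}\sigma(B(x,r)).$$
A point $x\in\operatorname{supp}\sigma$ is **degenerate** if $r^{3-d}\sigma(B(x,r/2))=o(s(x,r))$ as $r\to0$. At such points the force disappears under blow-up.

**Lemma 5.1.** The degenerate points form a $\sigma$-null set.

*Proof.* *Points with $H(x,r)=O(r^2)$.* At $\sigma$-almost every point, $\omega(B(x,r))=O(\sigma(B(x,r)))$, and there are arbitrarily small radii with $\sigma(B(x,2r))\le4^{d+1}\sigma(B(x,r/2))$. At these radii, (2.2) and (2.3) give
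$$\sup_{B(x,r)}u^2\le C_xr\sup_{B(x,r)}u\le C_xr^{3-d}\omega(B(x,2r))\le C_xr^{3-d}\sigma(B(x,r/2)).$$
So $x$ is not degenerate.

*Points with $r^{-2}H(x,r)$ unbounded.* We work in a compact subset of $U$ and fix a small $r_0$. At a degenerate point $x$ put
$$a(r)=r^{1-d}\sigma(B(x,r)),\qquad h(r)=\sup_{r\le t\le r_0}t^{-2}H(x,t).$$
Degeneracy and (2.2) give $a(r)\le\varepsilon(r)(a(2r)+h(r))$ with $\varepsilon(r)\to0$. Since $h$ is nonincreasing, iteration gives $a=o(h)$.

For large $\Lambda$, let $r_\Lambda(x)$ be the largest $r\le r_0$ with $H(x,r)=\Lambda r^2$. Consider the rescalings
$$\frac{u(x+r_\Lambda\,\cdot)}{\sqrt\Lambda\,r_\Lambda}.\tag{5.1}$$
They satisfy $H(0,1)=1$, and $H(0,t)\le t^2$ for $1\le t\le r_0/r_\Lambda$. Their forces tend to zero locally in total variation as $\Lambda\to\infty$. By Lemma 2.6(b), they approach the compact family of balanced wedges $\sqrt d\,|z\cdot n|$.

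Fix a large dimensional constant $A$, and let $\Lambda$ run through the powers of $A$. By Egorov's theorem, it suffices to prove $\sigma(S)=0$ for a set $S$ on which these convergences, and $r_\Lambda\to0$, are uniform.

Let $x\in S$ and $r=r_\Lambda(x)$. Proposition 4.1(B), applied to (5.1), shows that the set
$$Z=\Big\{z\in B(x,r/8):\ \sup_{t\le r}t^{-2}H(z,t)>4d\Lambda\Big\}$$
satisfies $\omega(Z)=o(\sqrt\Lambda\,r^{d-1})$, uniformly in $x$.

Now let $y\in S\cap B(x,r/16)$ and $r'=r_{A\Lambda}(y)$. By (2.2), $H(y,t)\le C\Lambda t^2$ for $r/100\le t\le r_0$. Hence $r'<r/100$ if $A$ is large. Again by (2.2), every $z\in B(y,r')$ satisfies $H(z,4r')\gtrsim A\Lambda r'^2$. So $B(y,r')\subset Z$. Closeness to a wedge at the scale $r'$ gives
$$\omega(B(y,r'/80))\gtrsim\sqrt\Lambda\,r'^{\,d-1}.$$
By the Vitali lemma, $S\cap B(x,r/16)$ is covered by balls $B(y_j,r_j/16)$ with $y_j\in S$ and $r_j=r_{A\Lambda}(y_j)$, where for large $\Lambda$
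$$\sum_jr_j^{d-1}\le\frac{r^{d-1}}{2A}.$$

We iterate this $\ell$ times. A ball $B(y,r')$ of the last generation has $\sigma$-measure at most $A^\ell\Lambda\,r'^{\,d-1}$. Therefore
$$\sigma(S\cap B(x,r/16))\le2^{-\ell}\Lambda r^{d-1}.$$
Letting $\ell\to\infty$ gives $\sigma(S)=0$. ∎

### 5.2 The structure theorem

**Theorem 5.2.** Let $u$ be a state. There are a countably $\mathcal H^{d-1}$-rectifiable set $\Sigma\subset\mathcal R_{d-1}(u)$ and a countably $\mathcal H^{d-2}$-rectifiable set $\Gamma\subset\mathcal R_{d-2}(u)$ such that
$$\mu=(a_+^2-a_-^2)\,n\,\mathcal H^{d-1}\llcorner\Sigma+\frac\pi2\kappa^2\,\nu\,\mathcal H^{d-2}\llcorner\Gamma.\tag{5.2}$$
Here $a_\pm,n,\kappa,\nu$ are the parameters (2.8), (2.9) of the limiting cone at each point. Almost everywhere, its spine is the approximate tangent space of $\Sigma$ or $\Gamma$.

*Proof.* Put $\mathcal R=\mathcal R_{d-1}(u)\cup\mathcal R_{d-2}(u)$, and suppose that $\sigma(U\setminus\mathcal R)>0$. By Lemma 5.1 there is a nondegenerate point $x$ that is a density point of $U\setminus\mathcal R$ and a Lebesgue point of $d\mu/d\sigma$. Let $e=\frac{d\mu}{d\sigma}(x)$.

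For suitable $r_k\to0$, the states $u_k=u(x+r_k\,\cdot)/s(x,r_k)^{1/2}$ on $B_1$ satisfy
$$u_k\le1,\qquad 0<c\le\sigma_k(B_{1/2})\le\sigma_k(B_1)\le1 .$$
Moreover, both $|\mu_k-e\sigma_k|$ and the part of $\sigma_k$ on the rescaled set $\mathcal R$ tend to zero in $B_1$. A subsequence converges to a state with nonzero force of constant direction $e$.

By Proposition 3.1(b) and a diagonal argument, further rescalings of the $u_k$ converge to a front cone or an unbalanced wedge, and the same two measures still tend to zero on bounded sets. Proposition 4.1 then says that almost all the force in $B_{1/8}$ lies on $\mathcal R$. This is a contradiction, so $\sigma$ is carried by $\mathcal R$.

By Definition 2.5 and differentiation of measures, $\sigma\llcorner\mathcal R_m$ has an approximate tangent $m$-plane with positive finite multiplicity at almost every point. Such a measure is $m$-rectifiable, and this multiplicity is its density [2, Theorem 2.83]. At Lebesgue points, $d\mu/d\sigma$ is the direction of the force of the limiting cone. Formula (5.2) now follows from (2.8) and (2.9). ∎

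## 6 Application to shape functions

### 6.1 The Dirichlet energy and Dirichlet eigenvalues

Let now $d\ge2$. We consider two shape functions.

**(a)** The set $D$ is bounded and open, $K\subset D$ is compact, $v_0\in H^1(D)$, and
$$J(K)=\min\Big\{\int_D|\nabla v|^2:\ v-v_0\in H^1_0(D),\ v=0\text{ quasi-everywhere on }K\Big\}.$$
We denote the minimiser by $v$. For $v_0=1$, this is the capacity of $K$ in $D$.

**(b)** The set $\Omega=\mathbf R^d\setminus K$ is bounded and open, $D=\mathbf R^d$, and $J(K)$ is a simple Dirichlet eigenvalue of $\Omega$. We denote by $v$ an $L^2$-normalised eigenfunction, extended by zero.

Both functions are shape differentiable without any regularity of $K$, as one sees by transporting the problem to a fixed set [11, Chapter 5]. With $T=2\nabla v\otimes\nabla v-|\nabla v|^2\,\mathrm{Id}$, their derivatives are the distributions
$$dJ=\operatorname{div}T\quad\text{in case (a)},\qquad dJ=\operatorname{div}\big(T+J(K)\,v^2\,\mathrm{Id}\big)\quad\text{in case (b)}.\tag{6.1}$$
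They are supported in $\partial K$.

**Theorem 6.1 (Structure theorem for rough cracks).** Let $J$ be as in (a) or (b). Suppose that $K$ satisfies the capacity density condition and that $dJ$ has order zero. Then there are a countably $\mathcal H^{d-1}$-rectifiable set $\Sigma\subset\partial K$ and a countably $\mathcal H^{d-2}$-rectifiable set $\Gamma\subset\partial K$ with the following properties.

(i) At every $x\in\Sigma$ there are a unit vector $n$ and numbers $a_\pm\ge0$ such that
$$|v(x+z)|=a_+(z\cdot n)_++a_-(z\cdot n)_-+o(|z|).$$
The vector $n$ is normal to $\Sigma$ almost everywhere.

(ii) At every $x\in\Gamma$ there is a front cone (2.9), with parameters $\kappa$ and $\nu$, such that
$$|v(x+z)|=\kappa\,\varrho^{1/2}\cos(\vartheta/2)+o(|z|^{1/2}).$$
Its spine is tangent to $\Gamma$ almost everywhere.

(iii) For all $X\in C^\infty_c(D,\mathbf R^d)$,
$$dJ(X)=\int_\Sigma(a_+^2-a_-^2)\,X\cdot n\,d\mathcal H^{d-1}+\frac\pi2\int_\Gamma\kappa^2\,X\cdot\nu\,d\mathcal H^{d-2},$$
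and both densities are integrable.

*Proof.* Consider first case (a) with $d\ge3$. Under the capacity density condition, Maz'ya's boundary estimate [10, Chapter 6] gives
$$\sup_{B(x,t)}|v|\le C(t/r)^\alpha\sup_{B(x,r)}|v|\qquad\text{for }x\in K\text{ and small }t\le r .$$
Together with the interior gradient estimate, this yields the Hölder bound of Definition 2.2 for $u=|v|$ on all small balls compactly contained in $D$. The function $u$ is harmonic where it is positive, and it has the same tensor $T$ as $v$. By (6.1), $u$ is locally a state with force $dJ$. Theorem 5.2 gives the result.

For the remaining cases we add a variable. Put $\gamma=0$ in case (a) and $\gamma=\sqrt{J(K)}$ in case (b), and let $\tilde v(x,t)=e^{\gamma t}v(x)$. This function is harmonic outside $K\times\mathbf R$ and vanishes on that set. The set $K\times\mathbf R$ satisfies the capacity density condition, as one sees by integrating over the slices $t=\text{const}$. Using $\Delta(v^2)=2|\nabla v|^2-2\gamma^2v^2$, we find that the force of $|\tilde v|$ is
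$$e^{2\gamma t}\big(\operatorname{div}(T+\gamma^2v^2\,\mathrm{Id}),\,0\big)=e^{2\gamma t}\,(dJ\otimes dt,\,0).$$
So $|\tilde v|$ is locally a state in dimension $d+1$, and Theorem 5.2 applies.

The sets $\mathcal R_m(|\tilde v|)$ are invariant under translations in $t$, and the limiting cones are independent of $t$. Hence the convergences in Definition 2.5 hold for $|v|$ and $|dJ|$ at $|dJ|$-almost every point of $\mathbf R^d$. The last paragraph of the proof of Theorem 5.2 now gives (i)–(iii). ∎

### 6.2 Hadamard's formula

**Corollary 6.2.** Let $J$ be as in (a) or (b). Suppose that $|K\cap B(x,r)|\ge cr^d$ for all $x\in K$ and $0<r\le r_0$. Then $dJ$ has order zero if and only if
$$dJ(X)=-\int_\Sigma a^2\,X\cdot n\,d\mathcal H^{d-1},$$
where $\Sigma\subset\partial K$ is countably $\mathcal H^{d-1}$-rectifiable, $a\in L^2(\Sigma)$, and $|v(x+z)|=a(x)(z\cdot n(x))_-+o(|z|)$ at every $x\in\Sigma$.

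*Proof.* The formula clearly implies order zero. Conversely, the volume bound implies the capacity density condition, so Theorem 6.1 applies. The volume bound also forces every limiting cone to vanish on a set of positive volume. This excludes front cones and wedges with two positive slopes. ∎

**Corollary 6.3.** Under the volume bound of Corollary 6.2, suppose that $\partial\Omega$ is purely $(d-1)$-unrectifiable. Then the derivative of a simple Dirichlet eigenvalue of $\Omega$ does not have order zero.

*Proof.* Otherwise $dJ=0$ by Corollary 6.2. But scaling gives $dJ(X)=-2J\neq0$ if $X(x)=x$ near $\overline\Omega$. ∎

**Remarks 6.4.**

(a) Theorem 6.1 is formula (1.2) with $\Sigma$ and $\Gamma$ in place of $M$ and $\partial M$. Under its hypotheses, $dJ(X)=0$ whenever $X$ is tangent to $\Sigma$ and to $\Gamma$ almost everywhere. No invariance of $K$ under the flow of $X$ is needed.

(b) Under the same hypotheses, $|dJ|$ vanishes on every $\mathcal H^{d-2}$-null set. Its part singular to $\mathcal H^{d-1}$ is exactly the front term. In particular, for $d\ge3$ there are no point forces.

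(c) The capacity density condition enters only through the Hölder bound in Definition 2.2. We have not proved the theorem without it. The proof also uses the Dirichlet condition, through (2.1), so it does not cover traction-free cracks in dimensions $d\ge3$ or elastic systems.
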